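# Optimal Dynamic Manipulation of a Learning Leader in General-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a follower can earn against a bandit-learning leader in a repeated general-sum Stackelberg game. Earlier work finds the best fixed response function. We optimize over all strategies. Against an EXP3 leader, fixed responses can earn almost 0 per round when almost 1 is achievable. The true optimum is the value of a control problem of a kind previously solved only for special payoff structures. We solve it for every Stackelberg game with a positive gap $\Delta$, a condition that holds generically. With $A$ leader actions, the optimum is attained by a schedule of $2^{O(A)}$ phases, so it is exactly computable. Our main algorithm finds a $(1-\varepsilon)$-optimal schedule in time $(2/\Delta)^{O(1/\varepsilon)}$ times a polynomial in the size of the game. When the leader's reward ranges are nested, linear programming gives the exact optimum in polynomial time. A follower who must learn the rewards from noisy side information can approach the same value.

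## 1 Introduction

A buyer who picks a supplier, a platform that routes a job, and a patrol that selects a site are all answered by a party who has seen their move. When such a Stackelberg game is repeated, the leader often learns from its own noisy rewards. The follower's responses then determine what the leader learns.

Yu and Chen [2024] formalize this problem. Their algorithm FBM (follower's best manipulation) chooses a target action pair and punishes every other leader action. It is optimal among fixed pure response functions. This leaves open what the best manipulation is when the follower may change its responses over time.

Table 1 shows that the restriction matters.

| Leader / Follower | $b_1$ | $b_2$ |
|---|---|---|
| $a_1$ | (0.5, 0.1) | (1, 0) |
| $a_2$ | (0, 0) | (1, 0.5) |
| $a_3$ | (0, 1) | (1, 0) |

*Table 1: Mean rewards, with the leader's listed first.*

Action $a_1$ guarantees the leader 0.5, so no fixed response function, pure or mixed, gives the follower more than 0.5. Against EXP3, the follower can instead proceed as follows, breaking ties by small perturbations.

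For the first half of the $T$ rounds, it answers $a_1$ with $b_1$ and the other actions with $b_2$, and lets $a_2$ lead. The leader rarely tries $a_3$, but importance weighting raises the score of $a_3$ at full speed. In the second half, the follower always answers $b_1$ and lets $a_3$ lead. The score of $a_1$ catches up only at the end, and the follower averages 0.75.

Optimizing such strategies is an instance of the control problem of Deng et al. [2019], whose state has one coordinate per learner action. We use a feature specific to the Stackelberg protocol: because the follower moves second, it controls each score separately. This reduces the problem to the choice of one curve, the highest score (Theorem 1).

Our main contribution is to solve the reduced problem for arbitrary payoff matrices with a positive gap. A rearrangement argument shows that a bounded number of phases is exactly optimal (Theorem 2). Combining this bound with a compressed description of the scores gives an approximation scheme that is polynomial in the game size and the inverse gap (Theorem 4).

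We also give linear programs for nested reward ranges (Theorem 3) and treat noisy side information (Theorem 5). Against UCBE, the other leader studied by Yu and Chen, we show that fixed mixed responses are already optimal.

## 2 Related Work

**Learning and manipulation in Stackelberg games.** Bai et al. [2021] and Kao et al. [2022] study leader-follower learning from bandit feedback. Gan et al. [2019] and Birmpas et al. [2020] let the follower imitate false payoffs. Yu and Chen [2024], whose model we use, move manipulation online. Their followers aim at a fixed response function.

**Optimal play against a learner.** Braverman et al. [2018] show that a seller can exploit a learning buyer by first building up the scores of actions and later withdrawing their rewards. Our examples use that idea. The closest general work is Deng et al. [2019], who express optimal play against mean-based learners as a control problem and leave its solution open; see also Brown et al. [2023]. Solutions are known for special structures, including zero-sum games [Assos et al., 2024] and linear contracts [Guruganesh et al., 2024]. The latter work also simplifies trajectories by rewriting them, using the structure of contracts.

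**Computational barriers.** With simultaneous moves, near-optimal play against multiplicative weights is NP-hard [Assos et al., 2025]. Planning against replicator dynamics is NP-hard even in rank-one games [Overman, 2026]. These results concern a given finite horizon, while ours concern the long-run limit.

## 3 Preliminary

The leader has actions $\mathcal A$ and the follower has actions $\mathcal B$, of sizes $A$ and $B$. Each pair $(a,b)$ has a reward distribution on $[0,1]^2$, with means $\mu_l(a,b)$ and $\mu_f(a,b)$. We extend the means linearly to the set $\mathcal Y$ of distributions on $\mathcal B$.

A follower strategy uses the entire past to select a response $y_t(a)\in\mathcal Y$ for every $a$. In round $t\le T$:

- The leader plays $a_t$.
- The follower sees $a_t$ and draws $b_t\sim y_t(a_t)$.
- Fresh rewards $(r_{l,t},r_{f,t})$ are drawn, and the leader sees $r_{l,t}$.

The EXP3 leader [Auer et al., 2002] draws $a_t$ from $\tilde x_t$, where

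$$\hat S_t(a)=\sum_{s<t}\frac{r_{l,s}\mathbb I\{a_s=a\}}{\tilde x_s(a)},\qquad x_t=\operatorname{softmax}(\eta\hat S_t),\qquad \tilde x_t=(1-\alpha)x_t+\frac\alpha A .$$

The game is fixed as $T\to\infty$. We assume $\alpha\to0$, $\eta T\to\infty$ and $\eta=O(\alpha)$. This covers Yu and Chen's choice of $\alpha,\eta$ of order $T^{-1/3}$. Let $\mathrm{OPT}_T$ be the supremum of $\frac1T\mathbb E\sum_t\mu_f(a_t,b_t)$ over all follower strategies.

Define

$$m_a=\min_b\mu_l(a,b),\quad M_a=\max_b\mu_l(a,b),\quad v=\max_a m_a,\quad \Delta=\min_a|M_a-v|.$$

We assume $\Delta>0$ throughout. This holds whenever $B\ge2$ and the entries of $\mu_l$ are distinct. An action is *live* if $M_a>v$ and *dead* otherwise. Any action with $m_a=v$ is live.

## 4 An omniscient follower with changing responses

### 4.1 The value of manipulation

A *schedule* has breakpoints $0=t_0<\dots<t_n=\tau$. Each *phase* $[t_{k-1},t_k]$ has an action $a^k$ and a response $y^k\in\mathcal Y$. The *height* $H$ is the continuous function with $H(0)=0$ and slope $\mu_l(a^k,y^k)$ in phase $k$. The *payoff* is $G=\sum_k(t_k-t_{k-1})\mu_f(a^k,y^k)$.

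A time $s$ is

- *left-clear for $u$* if $H(s)-H(t)\le u(s-t)$ for all $t\le s$;
- *right-clear for $\ell$* if $H(t)-H(s)\ge\ell(t-s)$ for all $t\ge s$.

A schedule is *feasible* if time 0 is right-clear for $v$, and every time in phase $k$ is left-clear for $M_{a^k}$ and right-clear for $m_{a^k}$. By piecewise linearity, it suffices to check these inequalities at breakpoints.

The height represents the highest score. The left condition lets an action reach the top in time, and the right condition lets it stay below the top afterwards. Only live actions can occur, since $vs\le H(s)\le M_{a^k}s$ in phase $k$.

Let $V$ be the supremum of $G/\tau$ over feasible schedules. It is unchanged by positive affine transformations of $\mu_l$.

**Theorem 1 (Value of manipulating EXP3).** $\mathrm{OPT}_T\to V$. This value can be approached with responses that depend only on the round and the leader's current action.

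The proof is in Appendix A.1.

### 4.2 Comparison with fixed responses

Under fixed responses, EXP3 concentrates on actions of maximal mean, and that mean is at least $v$. The follower's long-run reward is then at most

$$V_{\rm fix}=\max\{\mu_f(a,y): a\in\mathcal A,\ y\in\mathcal Y,\ \mu_l(a,y)\ge v\}.$$

In particular, this bounds the reward of FBM.

**Proposition 1.** For every $\varepsilon>0$ there is a game with $B=2$, $V_{\rm fix}\le\varepsilon$ and $V\ge1-\varepsilon$.

The UCBE leader maximizes its empirical mean plus $\sqrt{S_0/n_t(a)}$. Here $n_t(a)$ counts earlier plays of $a$, and is set to 1 if there are none.

**Proposition 2.** Against UCBE with $\ln T\le S_0=o(T)$, the follower's optimal average reward tends to $V_{\rm fix}$.

The proofs are in Appendix A.2. Thus the leader's choice between these two algorithms can change the follower's optimum by almost the whole reward range.

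## 5 Computing the best manipulation

### 5.1 A bounded number of phases suffices

The definition of $V$ allows arbitrarily many phases on arbitrarily different time scales. The next result removes this difficulty.

**Theorem 2 (Exact solution).** The value $V$ is attained by a feasible schedule with at most $8^{2A}$ phases. For rational rewards, $V$ is rational and an optimal schedule is computable. For fixed $A$, the computation takes polynomial time.

The proof is in Appendix B.1. Its key observation is that a left-clear time followed by a right-clear time forces a time between them that is both. The pieces between such times can be rescaled and reordered.

### 5.2 Nested reward ranges

Suppose the live actions can be numbered $1,\dots,k$ so that $[m_1,M_1]\subseteq\dots\subseteq[m_k,M_k]$. This holds, for example, if they share a maximum reward or share a minimum reward.

**Theorem 3 (Linear programs for nested ranges).** In this case, $V$ is the largest value, over $1\le i\le k$, of the following program in distributions $z$ on $\{i,\dots,k\}\times\mathcal B$:

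$$\begin{aligned}\max\ &\sum_{a,b}z(a,b)\mu_f(a,b)\\ \text{s.t. }&\sum_{a,b}z(a,b)\mu_l(a,b)\ge v,\\ &m_j\sum_{a>j,\,b}z(a,b)\le\sum_{a>j,\,b}z(a,b)\mu_l(a,b)\le M_j\sum_{a>j,\,b}z(a,b)\quad(i\le j<k).\end{aligned}$$

Some optimal schedule uses each action in at most one phase.

The proof is in Appendix B.2. Every entry of Table 1 satisfies $\mu_f\le1-\mu_l/2$, so the first constraint shows that 0.75 is optimal there.

### 5.3 An approximation scheme for general games

Fix $\varepsilon\in(0,1)$ and let $d=\lceil4/\varepsilon\rceil$. In this subsection, replace $\mu_l$ by $(4d/\Delta)(\mu_l-v-\Delta/2)$, keeping $\Delta$ for the original gap. Now $v=-2d$, and every live range satisfies

$$[-2d,2d]\subseteq[m_a,M_a]\subseteq[-4d/\Delta,4d/\Delta].$$

List the integers $(d+j)2^k$, for $0\le j<d$ and $k\ge0$, as $\theta_0<\theta_1<\cdots$. Then $\theta_d=2d$ and $\theta_i\le(1+1/d)\theta_{i-1}$. For live $a$, put

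$$i(a)=\max\{i:\theta_i\le M_a\},\qquad j(a)=\max\{j:\theta_j\le-m_a\}.$$

The largest of these indices is $K\le d\log_2(8/\Delta)$. Set $N=(d+2)8^{2K}$. The best payoff of one phase with duration $\tau$ and height gain $h$ is

$$F_a(\tau,h)=\max\{\tau\mu_f(a,y): y\in\mathcal Y,\ \tau\mu_l(a,y)=h\}.$$

The algorithm searches over schedules with integer breakpoints and heights. It attaches vectors $p,q\in\mathbb Z_{\ge0}^K$ to each breakpoint, whose zero entries certify left- and right-clearness. Allowing all vectors would give about $N^K$ states. Appendix B.3 constructs explicit lists $\mathcal L(t,h)$, of size only $2^{O(K)}$, that suffice.

**Algorithm 1: Follower's dynamic manipulation (FDM)**

1. Create a node $(t,h,p,q)$ for all integers $0\le t\le N$ and $|h|\le\theta_KN$, and all $p\in\mathcal L(t,h)$, $q\in\mathcal L(-t,h)$.
2. For each live $a$, join $(t,h,p,q)$ to $(t',h',p',q')$ with $t'>t$ if
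$$\begin{aligned}p'_i&\ge p_i+(h'-h)-\theta_i(t'-t)&&\text{for all }i,\\ q_j&\ge q'_j+(h-h')-\theta_j(t'-t)&&\text{for all }j,\\ p_{i(a)}&=p'_{i(a)}=q_{j(a)}=q'_{j(a)}=0.\end{aligned}$$
Give this edge weight $F_a(t'-t,h'-h)$.
3. Starting from the nodes with $t=h=q_d=0$, compute a maximum-weight path to every reachable node.
4. Return the nonempty path with the largest weight per unit time, with each edge read as a phase.

**Theorem 4 (Approximation scheme).** For rational rewards, FDM returns a feasible schedule with $G/\tau\ge(1-\varepsilon)V$. Its running time is $(2/\Delta)^{O(1/\varepsilon)}$ times a fixed polynomial in the input length.

The proof is in Appendix B.3.

## 6 A follower with noisy side information

Now suppose the follower knows $T$ and $\alpha$ but neither reward matrix, and sees both realized rewards. It answers uniformly for $T_0=\lceil\sqrt{T/\alpha}\rceil$ rounds and runs FDM on the empirical means. In the remaining rounds it follows the plan of Lemma 2 (Appendix A.1) for the returned schedule, with $\lambda=\varepsilon$. If the empirical gap is zero, it plays arbitrarily.

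**Theorem 5 (Manipulation with noisy side information).** Against EXP3, this strategy has expected average reward at least $(1-\varepsilon)^2V-o(1)$.

The proof is in Appendix C.

## 7 Conclusion

We determined the follower's optimal long-run reward against both EXP3 and UCBE, without restricting its strategy. Against EXP3, the optimal schedule is finite and exactly computable. For each fixed accuracy, it can be approximated in time polynomial in the game size and $1/\Delta$. We have not determined whether exact computation takes polynomial time in general, or the optimal rate of convergence in $T$.

## References

- A. Assos, Y. Dagan, C. Daskalakis. Maximizing utility in multi-agent environments by anticipating the behavior of other learners. NeurIPS, 2024.
- A. Assos, Y. Dagan, N. Rajaraman. Computational intractability of strategizing against online learners. COLT, 2025.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
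- Y. Bai, C. Jin, H. Wang, C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. NeurIPS, 2021.
- G. Birmpas et al. Optimally deceiving a learning leader in Stackelberg games. NeurIPS, 2020.
- M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. EC, 2018.
- W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? NeurIPS, 2023.
- M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.
- Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
- J. Gan et al. Imitative follower deception in Stackelberg games. EC, 2019.
- G. Guruganesh et al. Contracting with a learning agent. NeurIPS, 2024.
- H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
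- W. Overman. Planning against learning in rank-1 games. arXiv:2608.18067, 2026.
- Y. Yu, H. Chen. Decentralized online learning in general-sum Stackelberg games. UAI, 2024.

## Appendix A: Proofs for Section 4

Put $c=v+\Delta/2$. Every live action satisfies

$$[c-\Delta/2,\ c+\Delta/2]\subseteq[m_a,M_a].\tag{1}$$

A *plan* is a family of responses $y(s,a)$ that is piecewise constant in continuous time $s$. Its *curves* are $Z_a(s)=\int_0^s\mu_l(a,y(r,a))\,dr$.

### A.1 Proof for Theorem 1

**Lemma 1.** A schedule is feasible if and only if it uses only live actions and, for each live $a$, there is a piecewise linear $S_a\le H$ with $S_a(0)=0$, slopes in $[m_a,M_a]$, and $S_a=H$ on the phases of $a$.

*Proof.* Given such functions, let $s$ lie in a phase of $a$. For $t\le s$,

$$H(s)-H(t)\le S_a(s)-S_a(t)\le M_a(s-t).$$

The right condition is symmetric. A live action with $m_a=v$ gives $H(t)\ge vt$.

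Conversely, let $E_a$ consist of time 0 and the phases of $a$, and define

$$S_a(t)=\max_{s\in E_a}\big[H(s)+\min\{m_a(t-s),M_a(t-s)\}\big].$$

By feasibility, each term is at most $H(t)$. Taking $s=t$ gives $S_a=H$ on $E_a$. Each term has slopes in $[m_a,M_a]$, so the maximum does too. Off $E_a$, the maximum is attained at a breakpoint, so $S_a$ is piecewise linear. ∎

**Lemma 2.** Take a feasible schedule of duration 1 and $\lambda\in(0,1)$. Let $D(s)$ be the distance from $s$ to the nearest breakpoint. There is a plan such that, inside phase $k$,

$$\mu_f(a^k,y(s,a^k))\ge(1-\lambda)\mu_f(a^k,y^k),\qquad Z_{a^k}(s)-Z_a(s)\ge\tfrac12\lambda\Delta D(s)\quad(a\ne a^k).$$

*Proof.* For live $a$, take

$$Z_a(s)=(1-\lambda)S_a(s)+\lambda\big(cs+\tfrac12\Delta D(s)\mathbb I\{s\in E_a\}\big).$$

By Lemma 1 and (1), the slopes of $S_a$ and of the bracket are realized by responses. For $S_a$, use $y^k$ on phase $k$ when $a=a^k$. Mixing the two responses with weights $1-\lambda$ and $\lambda$ gives both claims for live actions. For dead $a$, any response gives $Z_a(s)\le(v-\Delta)s$, while $Z_{a^k}(s)\ge vs$ and $s\ge D(s)$. ∎

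**Estimation noise.** Under any follower strategy,

$$R_t(a)=\hat S_t(a)-\sum_{s<t}\mu_l(a,y_s(a))$$

is a martingale whose increments have conditional variance at most $1/\tilde x_s(a)\le A/\alpha$. Hence $\mathbb ER_t(a)^2\le AT/\alpha=o(T^2)$.

Say that $a$ *trails by $\gamma T$* if its cumulative mean $\sum_{s<t}\mu_l(a,y_s(a))$ is at least $\gamma T$ below that of another action. For fixed $\gamma>0$, Chebyshev's inequality gives

$$\mathbb P(a_t\text{ trails by }\gamma T)\le\alpha+Ae^{-\eta\gamma T/2}+\mathbb P(\|R_t\|_\infty>\gamma T/4)=o(1),\tag{2}$$

uniformly over rounds and strategies.

**Lower bound.** Take a feasible schedule with duration 1, payoff $G$ and $n$ phases. In round $t$, use the average of its plan over $[(t-1)/T,t/T]$. The cumulative means are then exactly $TZ_a((t-1)/T)$.

By Lemma 2 and (2), the leader plays the scheduled action with probability $1-o(1)$ whenever $D\ge\gamma$. The other rounds form a fraction at most $2n\gamma+o(1)$. Letting $\gamma\to0$ gives average reward at least $(1-\lambda)G-o(1)$. Since $\lambda$ and the schedule are arbitrary, $\liminf\mathrm{OPT}_T\ge V$.

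**Upper bound.** The follower might try to exploit near-ties or noise in the scores. We rule out both in three steps.

*Step 1: a bound without noise.* In this step, use only live actions. By (1), any vector $e$ can be added to the curves, up to a common shift, by a piece of plan lasting $2\|e\|_\infty/\Delta$. Call this piece a *repair*.

Take a plan of duration $\tau$ and an offset $\xi$, and prefix a repair for $\xi$. By Lemma 1, the upper envelope of the resulting curves defines a feasible schedule. Rewards are nonnegative, so a leader who always maximizes $\xi_a+Z_a(s)$ yields the follower at most $V(\tau+2\|\xi\|_\infty/\Delta)$.

Let the variables $\eta\xi_a$ be independent standard Gumbels. The maximizer at time $s$ then has law $\operatorname{softmax}(\eta Z(s))$. Taking expectations shows that every plan satisfies

$$\int_0^\tau\sum_{a\text{ live}}\operatorname{softmax}(\eta Z(s))_a\,\mu_f(a,y(s,a))\,ds\le V\tau+O(1/\eta).\tag{3}$$

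*Step 2: noise within a window.* Fix $L\ge1$ and divide the rounds into windows of length $w=\lceil L/\eta\rceil=o(T)$. For $t$ in the window starting at $t_0$, define, over all actions,

$$e_t=R_t-R_{t_0},\qquad \pi_t=\operatorname{softmax}(\eta(\hat S_t-e_t)).$$

We claim that $\mathbb E\|x_t-\pi_t\|_1\to0$ uniformly.

Since $\eta/\tilde x_t(a)\le\eta A/\alpha=O(1)$, each round multiplies $\sum_a\exp(\eta\hat S_t(a))$ by

$$1+x_t(a_t)\big(\exp(\eta r_{l,t}/\tilde x_t(a_t))-1\big)=1+O(\eta).$$

Individual weights never decrease. Thus $x_t(a)\ge x_{t_0}(a)/C$ throughout the window, for a constant $C$ depending on $L$. Also $\pi_t(a)\le\exp(\eta w)x_{t_0}(a)\le Cx_{t_0}(a)$, after enlarging $C$. Conditionally on the history at $t_0$, the variance bound gives

$$\mathbb E(\eta e_t(a))^2\le C'\min\{1,\eta/x_{t_0}(a)\}.$$

Because $x_t$ is the normalization of $\pi_t\exp(\eta e_t)$,

$$\|x_t-\pi_t\|_1\le2\sum_a\pi_t(a)\,|\exp(\eta e_t(a))-1|.$$

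If $x_{t_0}(a)\ge\sqrt\eta$, then $\eta e_t(a)$ has second moment at most $C'\sqrt\eta$. Otherwise its second moment is at most $C'$, and $\pi_t(a)\le C\sqrt\eta$. In both cases the summand tends to zero in probability, uniformly. The left side is at most 2, so the claim follows.

*Step 3: joining the windows.* Turn the realized responses into a plan with one unit of time per round. After each window, insert a repair for the noise accumulated in that window.

At the start of round $t$'s piece, the live curves equal $\hat S_t-e_t$ up to a common shift. Throughout the piece, their softmax gives each live $a$ probability at least $\exp(-\eta)\pi_t(a)$.

A window's noise has expected maximum norm at most $A\sqrt{w/\alpha}$. The expected total duration of the repairs is therefore at most

$$\frac{2A}\Delta\Big(\frac Tw+1\Big)\sqrt{\frac w\alpha}=O(T/\sqrt L),$$

with a constant independent of $L$. Applying (3) to each realization gives

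$$\frac1T\,\mathbb E\sum_t\sum_{a\text{ live}}\pi_t(a)\mu_f(a,y_t(a))\le V+O(L^{-1/2})+o(1).$$

Dead actions trail by at least $\Delta(t-1)$, so by (2) they are played $o(T)$ times in expectation. Step 2 and $\alpha\to0$ let us replace $\pi_t$ by $\tilde x_t$. Letting $T\to\infty$ and then $L\to\infty$ gives $\limsup\mathrm{OPT}_T\le V$. ∎

### A.2 Proofs for Propositions 1 and 2

*Proof of Proposition 1.* Let $\sigma=n^{-1/2}$. Action 0 has reward pairs $(0,0)$ and $(\sigma,0)$. Action $k\in\{1,\dots,n\}$ has pairs $(-2^k,1)$ and $(\sigma2^k,0)$. An affine map puts the leader's rewards in $[0,1]$ without changing either value, so we use the unscaled ones. Then $v=0$ and $V_{\rm fix}=\sigma/(1+\sigma)$.

Run action $n$ at slope $\sigma2^n$ for one time unit. Then, for $k=n,\dots,1$, run action $k$ at slope $-2^k$ until $H(t)/t$ falls from $\sigma2^k$ to $\sigma2^{k-1}$. Each such phase multiplies the elapsed time by $1+\sigma/(2+\sigma)$.

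The ratio $H(t)/t$ is positive and nonincreasing. So time 0 is right-clear for $v$, and each $s>0$ is left-clear for $H(s)/s$, which gives the left conditions. The right conditions hold because all slopes from a phase of $k$ onwards are at least $-2^k$. Therefore

$$V\ge1-\big(1+\sigma/(2+\sigma)\big)^{-n}\to1.\qquad∎$$

*Proof of Proposition 2.* By Azuma–Hoeffding and a union bound, the following holds with probability at least $1-2A/T$. For all $a$ and $n$, the first $n$ rewards of $a$ average to within $\sqrt{S_0/n}$ of the average of the corresponding $\mu_l(a,b_t)$. On this event, an action with $m_a=v$ always has index at least $v$.

Consider the last play of an action $a$ that is used at least $\sqrt{S_0T}$ times. Its index is at least $v$, so its empirical response $y$ satisfies $\mu_l(a,y)\ge v-o(1)$. By compactness, $\mu_f(a,y)\le V_{\rm fix}+o(1)$. The remaining actions account for $o(T)$ rounds.

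Conversely, let $(a,y)$ attain $V_{\rm fix}$, so that $a$ is live. Mix into $y$, with weight $\lambda$, a response of leader mean $c$. Give every other action its worst response. The leader faces a stochastic bandit in which $a$ leads by at least $\lambda\Delta/2$. The same concentration bound limits the other actions to $O(S_0)$ plays. Let $\lambda\to0$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof for Theorem 2

We prove a slightly more general statement, which Theorem 4 also needs. Give each phase an interval *label*, with all labels sharing a common point. Give time 0 a number $\ell_0$.

The schedule is *valid* if time 0 is right-clear for $\ell_0$ and the *phase conditions* hold: every time in a phase labelled $[\ell,u]$ is left-clear for $u$ and right-clear for $\ell$. Feasibility is validity with labels $[m_a,M_a]$ and $\ell_0=v$.

A *hump for $[\ell,u]$* is a labelled schedule such that:

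- its phase conditions hold, and all its labels contain $[\ell,u]$;
- its height lies on or above the chord joining its endpoints;
- the slope of that chord lies in $[\ell,u]$.

The end of a hump is left-clear for $u$, and its start is right-clear for $\ell$. Scaling all durations by a common factor preserves humps.

**Lemma 3.**

(a) Two humps for $[\ell,u]$, joined with the larger chord slope first, form a hump for $[\ell,u]$.

(b) In a valid schedule, let $r_0$ be left-clear for $u$ and let $r_1>r_0$ be right-clear for $\ell$. Replacing the part on $[r_0,r_1]$ by a hump for $[\ell,u]$ with the same duration and height gain preserves validity.

*Proof.* (a) The two chords form a concave curve, so the joined height lies above its own chord. That chord's slope is an average of two numbers in $[\ell,u]$.

Let $r$ be the junction. Let $s\ge r$ lie in a phase of the second hump with upper label $u'\ge u$. For $t\le r$,

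$$H(s)-H(t)\le u'(s-r)+u(r-t)\le u'(s-t).$$

The right conditions across the junction are symmetric.

(b) For the new phases, add inequalities at $r_0$ or $r_1$ as in (a). A condition belonging to an outside phase, or to time 0, requires $H$ to dominate an affine function on $[r_0,r_1]$. It holds at the two unchanged endpoints. It therefore holds on the chord, and so on the hump. ∎

**Lemma 4.** Let $s\le t$, with $s$ left-clear for $u$ and $t$ right-clear for $\ell$. For any $x\in[\ell,u]$, every minimizer $r$ of $H(r)-xr$ on $[s,t]$ is both left-clear for $u$ and right-clear for $\ell$.

*Proof.* For $r'\in[s,r]$, minimality gives $H(r)-H(r')\le x(r-r')\le u(r-r')$. For $r'<s$, add the left inequality at $s$. The right condition is symmetric. ∎

**Lemma 5.** Suppose the labels of a valid schedule have $\kappa$ distinct endpoints, counting lower and upper endpoints separately. Then there is a valid schedule with at most $8^\kappa$ phases, the same duration and no smaller payoff. Each new phase has the action, response and label of an old phase.

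*Proof.* We prove the claim for any time interval $I$ of a valid schedule, with $\kappa$ counted inside $I$. The replacement will preserve the duration and height gain of $I$ and leave the outside unchanged.

It suffices to turn $I$ into at most eight pieces, each of which is a single phase or has fewer than $\kappa$ endpoints. Induction then treats the pieces one after another. A piece with fewer than two endpoints is empty, which starts the induction.

Let $\ell$ be the largest lower endpoint in $I$ and $u$ the smallest upper endpoint, so $\ell\le u$. Call a time in $I$ *clear* if it is left-clear for $u$ and right-clear for $\ell$. Since $H$ is piecewise linear, the clear times form a finite union of closed intervals and points.

*Intervals without clear interior times.* Let $J\subseteq I$ be such an interval. In its interior, a time with upper label $u$ cannot precede or equal a time with lower label $\ell$, by Lemma 4. Cut $J$ where the upper label $u$ first occurs, or at its end if it never does. The first piece avoids the endpoint $u$ and the second avoids $\ell$. So $J$ splits into two pieces with fewer endpoints.

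If $I$ has no clear time, we are done. Otherwise let $r_0$ and $r_1$ be its first and last clear times. The parts before $r_0$ and after $r_1$ contribute at most two pieces each.

*The middle part.* If $r_0<r_1$, cut $[r_0,r_1]$ into finitely many blocks with clear endpoints. Choose them so that each lies within one phase or has no clear interior time.

Each block is a hump for $[\ell,u]$. Its clear endpoints put its chord slope $x$ in $[\ell,u]$. A block within one phase equals its chord. In any other block, a dip below the chord would give an interior minimizer of $H(r)-xr$, which would be clear by Lemma 4.

Let block $e$ have duration $\tau_e$, height gain $h_e$ and payoff $G_e$. Maximize $\sum_e\lambda_eG_e$ over $\lambda\ge0$, subject to

$$\sum_e\lambda_e\tau_e=r_1-r_0,\qquad\sum_e\lambda_eh_e=H(r_1)-H(r_0).$$

The program is bounded, and $\lambda\equiv1$ is feasible. A basic optimal solution has at most two positive entries. Scale those blocks by $\lambda_e$, join them by Lemma 3(a), and substitute the result by Lemma 3(b).

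Each retained block is a single phase or splits into two pieces with fewer endpoints. The total is at most $2+4+2=8$ pieces. ∎

*Proof of Theorem 2.* Apply Lemma 5 with $\kappa\le2A$. It remains to optimize over the finitely many action sequences of length at most $8^{2A}$.

For a fixed sequence, use variables $z_{kb}=(t_k-t_{k-1})y^k(b)\ge0$ summing to 1. The breakpoints, their heights and the payoff are linear in $z$. The feasibility conditions at breakpoints are therefore linear inequalities, and deleting phases of zero duration preserves feasibility. So $V$ is the largest value of finitely many compact linear programs, whose number depends only on $A$. ∎

### B.2 Proof for Theorem 3

*From a schedule to a solution.* Cut an optimal schedule at the vertices of the greatest convex minorant of $H$. Since $H(t)\ge vt$, all slopes of the minorant are at least $v$. Each piece lies above its chord and is feasible on its own. Keep a piece with average payoff $V$, and let $x\ge v$ be its chord slope.

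Let $i$ be the smallest action it uses. In a phase of $i$ we have $xs\le H(s)\le M_is$, so $x\le M_i$. Hence the final time is left-clear for every $M_j$ with $j\ge i$.

Fix $j\ge i$ and consider a maximal run of phases with actions greater than $j$. It starts at time 0 or at the end of a phase with action at most $j$. So its start is right-clear for $m_j$. Likewise, its end is left-clear for $M_j$. Its average slope thus lies in $[m_j,M_j]$. Summing over runs shows that the time fractions $z(a,b)$ satisfy the program.

*From a solution to a schedule.* Given $z$, make one phase for each action $j$ of positive mass, with that mass as its duration and response proportional to $z(j,\cdot)$. We show by downward induction that the phases of $j,\dots,k$, if there are any, can be arranged into a hump for $[m_j,M_j]$.

The phase of $j$ is such a hump by itself. The hump already built from the larger actions has labels containing $[m_j,M_j]$, and constraint $j$ puts its chord slope in that interval. Lemma 3(a) joins the two.

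The final hump has chord slope at least $v$, so it is a feasible schedule. ∎

### B.3 Proof for Theorem 4

We use the rescaled rewards of Section 5.3. The increments $\delta_i=\theta_i-\theta_{i-1}$ are powers of two, with $\delta_i\le\delta_{i+1}\le2\delta_i$.

**The lists.** The list $\mathcal L(t,h)$ contains every vector $p$ produced as follows.

1. Choose $g_1\ge\dots\ge g_K$, each equal to $-\infty$ or to an integer in $[-\log_2\delta_K,\log_2N]$. Require each $\omega_i=\delta_i2^{g_i}$ to be an integer, with $2^{-\infty}=0$.
2. Set $p_{K+1}=0$ and take $i=K,\dots,1$. If $\omega_i=0$, set $p_i=0$. Otherwise choose an integer $p_i$ with
$$0\le p_i-p_{i+1}<6\omega_i,\qquad p_i\equiv h-\theta_it\pmod{\omega_i}.$$

Each $g_i$ has $O(K)$ possible values, so there are $2^{O(K)}$ monotone sequences. Each sequence yields at most $6^K$ vectors.

The graph is therefore acyclic with $2^{O(K)}=(2/\Delta)^{O(1/\varepsilon)}$ nodes. Each edge weight is a linear program in $B$ variables. This proves the running time.

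**Every path is feasible.** Consider a path with nodes at $(t_k,H_k)$. Summing the edge inequalities and using $p\ge0$ shows that, at node $k$,

$$p_i\ge H_k-H_{k'}-\theta_i(t_k-t_{k'})\qquad(k'\le k).$$

So both ends of an edge for $a$ are left-clear for $\theta_{i(a)}\le M_a$. Symmetrically, they are right-clear for $-\theta_{j(a)}\ge m_a$. In particular, the edge's slope lies in $[m_a,M_a]$ and its weight is defined. The start condition $q_d=0$ makes time 0 right-clear for $-2d=v$.

It remains to find a path of large weight.

**Lemma 6.** There is a schedule with integer breakpoints, integer heights at its breakpoints, duration at most $N$, and average payoff at least $(1-\varepsilon)V$. It is valid for the labels $[-\theta_{j(a)-1},\theta_{i(a)-1}]$ and $\ell_0=-\theta_{d-1}$.

*Proof.* The function $F_a$ is nonnegative and superadditive, and is defined whenever $|h|\le2d\tau$. So adding such a pair $(\tau,h)$ to a phase's duration and height gain cannot lower its best payoff.

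Take an optimal schedule and multiply its durations by $(1+1/d)^2$, keeping the heights. Since

$$M_a<\theta_{i(a)+1}\le(1+1/d)^2\theta_{i(a)-1},$$

the new upper labels are respected. The lower labels and $\ell_0$ follow in the same way. Lemma 5 reduces the schedule to at most $n=8^{2K}$ phases. Rescale it to duration $dn$.

Round each breakpoint height down, and replace each phase duration $\tau$ by $\lceil\tau\rceil+1$. Between distinct breakpoints, the height difference changes by less than 1 and the elapsed time grows by at least 1. Every threshold is at least 1, so validity is preserved. No phase's best payoff decreases, and the total duration is at most $(d+2)n=N$. The average payoff is at least

$$\frac V{(1+1/d)^2(1+2/d)}\ge(1-4/d)V\ge(1-\varepsilon)V.\qquad∎$$

The next lemma stores information about the distant past more coarsely than recent information, in the spirit of Datar et al. [2002]. The rounding is chosen so that errors never accumulate.

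**Lemma 7.** The schedule of Lemma 6 is a path in the graph from a start node.

*Proof.* At breakpoint $k$, define the nonnegative integers

$$P_i(k)=\max_{k'\le k}\big[H_k-H_{k'}-\theta_i(t_k-t_{k'})\big],\qquad0\le i\le K.$$

They are nonincreasing in $i$. Also $P_K(k)=0$, because no slope exceeds $\theta_K$. For $i\ge1$, consider the integer interval

$$I_i(k)=\big[H_k-\theta_it_k-P_{i-1}(k),\ \ H_k-\theta_it_k-P_i(k)\big].$$

Let $C_i(k)$ be its element divisible by the highest power of two, with 0 divisible by all powers. This element is unique, since between two odd multiples of $2^e$ lies a multiple of $2^{e+1}$. Set

$$p_i(k)=H_k-\theta_it_k-C_i(k)\in[P_i(k),P_{i-1}(k)].$$

*Edge conditions.* The endpoints of $I_i(k)$ equal

$$\min_{k'\le k}(H_{k'}-\theta_{i-1}t_{k'})-\delta_it_k\qquad\text{and}\qquad\min_{k'\le k}(H_{k'}-\theta_it_{k'}).$$

Both are nonincreasing in $k$. If $C_i(k+1)>C_i(k)$, both numbers would therefore lie in both intervals, contradicting uniqueness. Thus $C_i(k+1)\le C_i(k)$, which is exactly the edge inequality for $p_i$.

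At both ends of a phase of $a$, Lemma 6 gives $P_{i(a)-1}=0$. Hence $p_{i(a)}=0$ there.

*Membership in the list.* Fix $k$ and put $W_i=P_{i-1}-P_i$. The maximum defining $P_i$ is a convex function of $\theta_i$ with slopes in $[-N,0]$. So $W_i/\delta_i$ is nonincreasing in $i$ and at most $N$. When nonzero, it is at least $1/\delta_K$.

Consequently $g_i=\lfloor\log_2(W_i/\delta_i)\rfloor$ is an allowed sequence. If $W_i=0$, then all later $W_j$ vanish, so $P_{i-1}=0$ and $p_i=0$.

If $W_i>0$, then $\omega_i$ is the largest power of two not exceeding $W_i$. The interval $I_i(k)$ contains a multiple of $\omega_i$, so $\omega_i$ divides $C_i(k)$. This is the required congruence. With $W_{K+1}=0$, we also have $W_{i+1}\le2W_i$, and hence

$$0\le p_i-p_{i+1}\le W_i+W_{i+1}\le3W_i<6\omega_i.$$

So $p(k)\in\mathcal L(t_k,H_k)$.

Apply the same construction to the reversed sequence $(-t_k,H_k)$. It gives vectors $q(k)\in\mathcal L(-t_k,H_k)$ satisfying the remaining edge conditions. Time 0 is right-clear for $-\theta_{d-1}$, so $q_d(0)=0$. ∎

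Lemmas 6 and 7 give a path with weight at least $(1-\varepsilon)V$ per unit time. This proves Theorem 4. ∎

## Appendix C: Proof for Section 6

We first show that small estimation errors cannot lower the value by much. Suppose all estimated means $\hat\mu$ are within $\beta$ of the truth, where $0<\beta\le\Delta/4$. The estimated gap is then at least $\Delta/2$.

Put $\rho=2\beta/\Delta$. In an optimal schedule of the true game, replace $H(t)$ by $(1-\rho)H(t)+\rho ct$. By (1), the phases of $a$ become left-clear for $M_a-\beta$ and right-clear for $m_a+\beta$. Time 0 becomes right-clear for $v+\beta$. These conditions imply those of the estimated game.

In that game, the new slope of phase $k$ is realized by $(1-\rho)y^k+\rho y'$, where

$$\hat\mu_l(a^k,y')=c+\frac{1-\rho}\rho(\mu_l-\hat\mu_l)(a^k,y^k).$$

The right side is within $\Delta/2-\beta$ of $c$, so $y'$ exists by (1). The estimated value is therefore at least $(1-\rho)V-\beta$.

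During exploration, each pair has conditional probability at least $\alpha/(AB)$ in every round. Since $\alpha T_0\to\infty$, the error bound holds with probability $1-o(1)$ for some sequence $\beta\to0$. On this event, Theorem 4 gives a schedule with estimated average payoff at least $(1-\varepsilon)V-o(1)$. Its number of phases is bounded in terms of $\varepsilon$ and $\Delta$.

When the follower follows its plan, the true cumulative means differ from the planned ones by at most $T_0+\beta T=o(T)$. The leads in Lemma 2 are linear in $T$ at any fixed distance from the breakpoints, so they survive this error. The bound (2) holds for every strategy, so the lower-bound argument of Appendix A.1 applies with $\lambda=\varepsilon$. The exploration rounds and the errors in $\hat\mu_f$ cost a further $o(T)$. The expected average reward is at least $(1-\varepsilon)^2V-o(1)$. ∎
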